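# Recovering the Optimal Multi-Object Filter from the Genealogy of the SMC-PHD Filter

Claude

*Autonomous unpublished manuscript*

**Abstract** The sequential Monte Carlo (SMC) implementation of the probability hypothesis density (PHD) filter converges to a limit which only approximates the optimal multi-object filter. We show that the optimal filter can be recovered from the same particles. We assume Poisson births and clutter, no spawning, and bounded importance and likelihood-to-clutter ratios, and we use Poisson particle numbers proportional to the filter mass. Each resampled particle is marked with the observation which selected it. A weighted sum over families of ancestral lines with no ancestor or observation in common is then exactly unbiased for the unnormalised optimal posterior, and obeys a central limit theorem.

Suppose also that survival probabilities are bounded away from one and that the prior intensity of detections is at most a constant multiple of that of clutter. For data generated by the model, the relative entropy error per object then tends to zero as the number of particles per object grows, uniformly in the time horizon and in the number of objects. No mixing is assumed, and the rate is polynomial under a locality condition. These bounds concern the number of particles: evaluating the sum can take exponential time.

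**AMS Subject Classification Numbers** Primary: 65C35. Secondary: 60F05; 60G55; 93E11

**Key words** filtering – finite random sets – sequential Monte Carlo – unbiased estimation

## 1 Introduction

A particle filter for a hidden Markov model has an exact property as well as asymptotic ones. Once multiplied by its estimated normalising constants, it is unbiased for the solution of a linear recursion [5]. Much of its theory rests on this fact, as does particle Markov chain Monte Carlo [1]. In *multi-object filtering* the state is a finite set. An ordinary particle filter can still be used [17], but each particle must then describe every object, and such filters generally need exponentially many particles as the number of components grows [2].

The PHD filter [11] propagates an intensity on the state space of a single object, and its SMC implementation [17] uses single-object particles. Johansen, Singh, Doucet and Vo [7] proved $\mathbb L_p$ bounds and a central limit theorem for this algorithm. They observed that the PHD recursion lacks a linear unnormalised flow, and that this obstructs time-uniform results. Such results were later obtained for small clutter intensity and high detection and birth rates [3]. In this work the limit is always the PHD filter, whose own error does not decrease with the number of particles.

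We ask whether the *particle system* has a linear unnormalised flow, even though its limit does not. For the standard model without spawning it does, and the flow is that of the optimal filter (theorem 1). We then determine how many particles are needed, under boundedness conditions stated in section 3.1. Let $n$ be the expected number of objects.

- For model-generated data, a number of particles proportional to $n$ achieves any prescribed relative entropy per object, whatever the horizon (theorem 3). Neither mixing of the dynamics nor stability of the PHD filter is required.
- For a fixed horizon, $O(n)$ observations, bounded local crowding and detection probabilities bounded away from one, the likelihood estimate is consistent exactly when the number of particles is of larger order than $n^2$ (theorem 2).
- For a fixed record, the exact posterior intensity is estimated with Gaussian fluctuations at the usual Monte Carlo rate (theorem 4).

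Several ingredients have precedents. Observation indices are used as auxiliary variables in [19], and a PHD of trajectories is studied in [6]. Miasojedow, Niemiro and Startek [12] prove unbiasedness for a single line under adaptive Poisson resampling, which is essentially the one-track case of theorem 1. Tuples of particles with distinct ancestors appear in the variance calculations of [4, 10]. Product-form estimators are analysed in [8], and the set-packing form of data association goes back to [13].

Among multi-object methods, [16] uses single-object particles within a factorised approximation, and [18] uses the PHD to decide which hypotheses to discard. The local particle filters of [15] have dimension-free error under mixing and weak interaction, with a bias governed by a block size. We know of no earlier exact relation between the SMC-PHD particles and the optimal filter.

Our estimator replaces exponentially many association sequences, each weighted by an integral, by a short list of lines with explicit weights. A combinatorial sum over that list remains, and we do not claim that it can be evaluated in polynomial time.

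## 2 Background and Problem Formulation

### 2.1 Notation and Conventions

All spaces are Borel. We write $\mu(f)$ for an integral, $\mathbf 1$ for the unit function, $\log^+=\max(\log,0)$ and $(N)_r=N(N-1)\cdots(N-r+1)$. Kernels act on measures to their left and on functions to their right. KL denotes relative entropy.

We use three facts about a Poisson process $\Pi$ with finite intensity $\lambda$ [9]. Its $r$th factorial moment measure is $\lambda^{\otimes r}$. It satisfies the exponential formula $\log\mathbb E\exp\sum_{y\in\Pi}h(y)=\lambda(e^h-1)$. It also satisfies Mecke's formula
$$\mathbb E\sum_{y\in\Pi}h(y,\Pi)=\int\mathbb E\,h(y,\Pi+\delta_y)\,\lambda(dy),\qquad h\ge0.$$

### 2.2 Multiple Object Filtering

Time runs over $j=1,\dots,k$. Births at time $j$ are Poisson with finite intensity $\gamma_j$, and any initial population is included in $\gamma_1$. Objects behave independently. An object at $x$ survives to time $j$ with probability $e_j(x)$ and moves according to a Markov kernel $f_j$. Set $\phi_j=e_jf_j$, $e_{k+1}=0$ and $\bar e_j=1-e_{j+1}$. The prior intensities are $m_j=m_{j-1}\phi_j+\gamma_j$, with $m_0=0$, and we put
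$$n=\sum_j\gamma_j(\mathbf 1),\qquad M=\sum_jm_j(\mathbf 1).$$

At time $j$ an object at $x$ is missed with probability $\nu_j(x)$. Otherwise it produces one observation, with sub-probability density $\psi_{j,z}(x)$ relative to a diffuse measure $dz$. Clutter is Poisson with a positive integrable intensity $\kappa_j(z)$. The observation sets are $Z_j$, and their disjoint union $\mathcal Z$ is the *record*. A *mark* at time $j$ is an element of $Z_j\cup\{\circ\}$, where $\circ$ denotes a missed detection. Define
$$g_{j,\circ}=\nu_j,\qquad g_{j,z}=\frac{\psi_{j,z}}{\kappa_j(z)},\qquad H_j=\nu_j+\sum_{z\in Z_j}g_{j,z}.$$

The paths $\mathbf x=(x_b,\dots,x_d)$ of the objects, $1\le b\le d\le k$, form a Poisson process. Its intensity, of total mass $n$, is
$$P(d\mathbf x)=\gamma_b(dx_b)\prod_{j=b+1}^d\phi_j(x_{j-1},dx_j)\;\bar e_d(x_d).$$
A *track* $\tau=(x_b,a_b,\dots,x_d,a_d)$ is a path with a mark at each time. With counting measure on the marks, set
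$$W(d\tau)=P(d\mathbf x)\prod_{j=b}^dg_{j,a_j}(x_j).\tag{1}$$

We attach *labels* $l\in[0,1]$ to tracks and identify $W$ with $dl\otimes W$. Two labelled tracks are *compatible* if their labels differ and they share no observation. Let $V$ be a finite measure on labelled tracks, and $F$ a function of *configurations*, that is, finite multisets of tracks. Define
$$\Gamma_V(F)=\sum_{r\ge0}\frac1{r!}\int\chi\,F(\{\tau_1,\dots,\tau_r\})\,dV^{\otimes r},\qquad\mathcal L(V)=\Gamma_V(\mathbf 1),\tag{2}$$
where $\chi$ is the indicator of pairwise compatibility.

Write $\Gamma=\Gamma_W$ and $L=\mathcal L(W)$. Given the paths, the density of the record relative to clutter alone is the sum of $\prod g$ over all markings which use each observation at most once. By Bayes' rule, the unconditional density is therefore $e^{-n}L$, and the posterior law of the true configuration is
$$\pi=\Gamma/L.$$
Its marginal at time $k$ is the optimal filter.

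Three properties follow directly from (2).

- **(P1)** $1\le\mathcal L(V)\le\mathcal L(V+V')\le\mathcal L(V)e^{V'(\mathbf 1)}$.
- **(P2)** The derivative of $\mathcal L$ at $V$ in a direction $v$ is $\int\mathcal L_\sigma(V)v(d\sigma)$. Here $\mathcal L_\sigma(V)\le\mathcal L(V)$ is computed from the tracks compatible with $\sigma$. If $v$ is carried by a single label, this derivative equals $\mathcal L(V+v)-\mathcal L(V)$.
- **(P3)** If every track containing a given observation has its weight multiplied by $\vartheta\le1$, then $\mathcal L$ is multiplied by at least $\vartheta$.

### 2.3 The PHD Filter

The predicted PHD is given by $\alpha_1=\gamma_1$ and
$$\alpha_{j+1}=\Big[\Big(\nu_j+\sum_{z\in Z_j}\frac{g_{j,z}}{1+\alpha_j(g_{j,z})}\Big)\alpha_j\Big]\phi_{j+1}+\gamma_{j+1}.$$

*2.3.1 A Marked SMC Implementation.* Fix $\rho\ge1$, birth proposals $p_j$ and proposal kernels $q_j$. The importance ratios are
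$$R_j(y)=\frac{d\gamma_j}{\gamma_j(\mathbf 1)\,dp_j}(y),\qquad R_j(x,y)=\frac{d\phi_j(x,\cdot)}{dq_j(x,\cdot)}(y).$$
At time $j$ the algorithm proceeds as follows.

1. **Birth.** Draw a Poisson$(\rho\gamma_j(\mathbf 1))$ number of particles $y$ from $p_j$. Give each the weight $R_j(y)/\rho$ and an independent uniform label. Together with the particles moved from time $j-1$, they form $\alpha_j^\rho=\sum_iw_i\delta_{Y_i}$.
2. **Update.** Put $c_j(\circ)=1$ and $c_j(z)=1+\alpha_j^\rho(g_{j,z})$. Give the pair $(i,a)$ the weight $w_ig_{j,a}(Y_i)/c_j(a)$, and let $\hat N_j$ be the sum of these weights.
3. **Resampling.** Draw a Poisson$(\rho\hat N_j)$ number of pairs independently, in proportion to their weights. A draw $(i,a)$ creates a particle at $Y_i$ with weight $1/\rho$, mark $a$, and the label of its parent.
4. **Prediction.** Move each resampled particle from $x$ to $y\sim q_{j+1}(x,\cdot)$, and give it the weight $R_{j+1}(x,y)/\rho$.

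If marks and labels are ignored, this is the algorithm of [7, 17] with Poisson sample sizes. Making the sample size proportional to the mass was proposed in [17], but is excluded by the conditions of [7]. Prescribed sample sizes are treated in remark 1.

*2.3.2 The Estimator.* A particle $i$ resampled at any time $d\le k$ has a label $l_i$, and its ancestral line is a track $\tau_i$. Write $c(\tau)=\prod_jc_j(a_j)$ and set
$$u_i=\rho^{-1}\bar e_d(x_d)\,c(\tau_i),\qquad\hat V=\sum_iu_i\delta_{(l_i,\tau_i)}.$$
Our estimator is
$$\hat\Gamma(F)=\Gamma_{\hat V}(F)=\sum_IF(\{\tau_i:i\in I\})\prod_{i\in I}u_i.\tag{3}$$
The sum is over all sets $I$ of resampled particles, including the empty set, whose lines share no ancestor and no observation. Put $\hat L=\hat\Gamma(\mathbf 1)\ge1$ and $\hat\pi=\hat\Gamma/\hat L$.

Only survival probabilities and the normalising constants already computed in step 2 enter these weights. Processing one label at a time, with a table indexed by subsets of $\mathcal Z$, evaluates $\hat L$ in $O(2^{|\mathcal Z|})$ operations per particle.

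### 2.4 A Motivating Example

Let the state space be a single point, with $k=2$, $\gamma_1=1$, $\gamma_2=0$, $e_2=1$ and $\nu_j=0$. Suppose that $Z_1=\{z\}$ with $g=1$, and that $Z_2=\{z',z''\}$ with $g=8$ at both points. At most one object can exist. The tracks $(z,z')$ and $(z,z'')$ each have weight $8$, so $L=17$ and the posterior expected number of objects is $16/17$.

The PHD filter has $\alpha_2=1/2$ and reports $8/5$ objects. For large $\rho$, about $8\rho/5$ particles are accordingly resampled at time 2. Each has $u_i\approx2\cdot5/\rho$, and no two are compatible, since all carry the mark $z$. Hence $\hat L\approx17$, and $\hat\pi$ reports approximately $16/17$ objects.

## 3 Convergence Study

The record is fixed unless we say that it is generated by the model, in which case expectations also average over it.

### 3.1 Conditions

Let $A,R\ge1$ and $0<s<1$ be constants. The first condition is assumed throughout.

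- **(A1)** All importance ratios are at most $R$, and $g_{j,z}\le A$ for all $j$ and $z$.
- **(A2)** $e_j\le s$ and $m_j(g_{j,z})\le A$ for all $j$ and $z$.

Under (A2), $M\le n/(1-s)$. For possible observations $z'$ and $z$ at times $i<j$, let $\beta(z',z)\le As^{j-i}$ be a non-negative measurable function such that
$$\phi_{i+1}\cdots\phi_j(g_{j,z})(x)\le\beta(z',z)\quad\text{whenever }\psi_{i,z'}(x)>0.$$
Under (A2) the choice $\beta=As^{j-i}$ is always available. The locality condition, needed only for a polynomial rate, is:

- **(A3)** $\sum_{i<j}\int\beta(z',z)\kappa_i(z')\,dz'\le A$ for all $j$ and $z$.

After enlarging $A$, this holds whenever the clutter rates $\int\kappa_i$ are bounded. It also holds in Euclidean regions, independently of their size, if positions are observed with bounded error and speeds and clutter densities are bounded. In that case $\beta$ can be taken to vanish unless $|z-z'|=O(j-i)$.

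### 3.2 Unbiasedness

**Theorem 1 (Unbiasedness)** *Under (A1), for every record, every $\rho\ge1$ and every measurable $F\ge0$,*
$$\mathbb E\,\hat\Gamma(F)=\Gamma(F).$$
*In particular, $e^{-n}\hat L$ is a positive unbiased estimate of the exact multi-object likelihood relative to clutter alone.*

*Proof.* Lemma 2 passes from $W$ to $\hat V$ in $2k$ stages. By lemma 1, each stage preserves $\Gamma_V(F)$ in conditional expectation. □

**Lemma 1 (Poisson Sampling)** *Let $\Pi$ be Poisson with finite intensity $\lambda$. Let $(v_y)$ be a measurable family of measures of bounded mass, each carried by a single label. For a finite measure $V$, put*
$$\bar V=V+\int v_y\,\lambda(dy),\qquad V'=V+\sum_{y\in\Pi}v_y.$$
*Then $\mathbb E\,\Gamma_{V'}(F)=\Gamma_{\bar V}(F)$ for $F\ge0$, and*
$$\log\mathcal L(\bar V)-\mathbb E\log\mathcal L(V')\le\frac12\int v_y(\mathbf 1)^2\lambda(dy).\tag{4}$$

*Proof.* Expand $(V')^{\otimes r}$ in (2). A term which uses one point of $\Pi$ twice repeats a label, and so vanishes. The other terms are sums over distinct points. Taking expectations replaces these by integrals against powers of $\lambda$, which gives the expansion of $\Gamma_{\bar V}(F)$.

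For (4), let $(\Pi_\zeta)_{0\le\zeta\le1}$ be a process to which points arrive at rate $\lambda$, and set
$$V^\zeta=V+\sum_{y\in\Pi_\zeta}v_y+(1-\zeta)\int v_y\,\lambda(dy).$$
By (P2), the quantity $\Delta_y=\mathcal L(V^\zeta+v_y)/\mathcal L(V^\zeta)-1$ lies in $[0,v_y(\mathbf 1)]$. An arrival at $y$ increases $\log\mathcal L(V^\zeta)$ by $\log(1+\Delta_y)$. Between arrivals its derivative is $-\int\Delta_y\lambda(dy)$, again by (P2). Consequently
$$\frac d{d\zeta}\mathbb E\log\mathcal L(V^\zeta)=\mathbb E\int[\log(1+\Delta_y)-\Delta_y]\,\lambda(dy)\ge-\frac12\int v_y(\mathbf 1)^2\lambda(dy).$$
Integrate over $[0,1]$. □

**Lemma 2 (Stages)** *Call step 1 at time $j$ stage $2j-1$, and call steps 2–4 stage $2j$. There are adapted measures $V_0=W,V_1,\dots,V_{2k}=\hat V$ such that, given the earlier stages, $(V_{t-1},V_t)$ has the form $(\bar V,V')$ of lemma 1. The part which is sampled consists of the tracks born at time $j$ when $t=2j-1$, and of those present at time $j$ when $t=2j$.*

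*Proof.* A *stem* $\eta=(x_b,a_b,\dots,a_{j-1},x_j)$ is the beginning of a track, ending with an unmarked state. Let $Q(\eta,d\tau)$ be the measure on its extensions given by the remaining factors of (1), starting with $g_{j,a_j}$. For a track $\tau$ ending at time $j$, put
$$T(\tau,y,\cdot)=\bar e_j(x_j)\delta_\tau+R_{j+1}(x_j,y)\,Q(\tau y,\cdot),$$
where juxtaposition denotes concatenation. At $j=k$ the second term is zero and $q_{k+1}$ is arbitrary. Then
$$Q(\eta,\cdot)=\sum_ag_{j,a}(x_j)\int q_{j+1}(x_j,dy)\,T(\eta a,y,\cdot).\tag{5}$$

Define $V_t$ as the sum of three parts:

1. $W$ restricted to tracks whose birth stage is later than $t$;
2. $u_i\delta_{(l_i,\tau_i)}$ for each particle resampled so far;
3. $w_ic(\eta_i)\,\delta_{l_i}\otimes Q(\eta_i,\cdot)$ for each weighted particle awaiting resampling, where $\eta_i$ is its ancestral stem.

At stage $2j-1$ the new particles $(l,y)$ form a Poisson process. Its intensity, and the measure contributed by each point, are
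$$\lambda=\rho\gamma_j(\mathbf 1)\,dl\,p_j(dy),\qquad v=\rho^{-1}R_j(y)\,\delta_l\otimes Q(y,\cdot).\tag{6}$$
Thus $\int v\,d\lambda$ is the restriction of $W$ to $\{b=j\}$.

At stage $2j$ the triples $(i,a,y)$ of parent, mark and new state form a Poisson process, with
$$\lambda=\rho w_i\frac{g_{j,a}(Y_i)}{c_j(a)}\,q_{j+1}(Y_i,dy),\qquad v=\rho^{-1}c(\eta_ia)\,\delta_{l_i}\otimes T(\eta_ia,y,\cdot).\tag{7}$$
The factor $c_j(a)$ is known before this stage, and cancels in $\int v\,d\lambda$. By (5), that integral is the third part of $V_{2j-1}$. □

**Remark 1** The identity extends to prescribed sample sizes, as in [7]. Suppose that $J_j$ birth particles of weight $\gamma_j(\mathbf 1)R_j/J_j$ and $N_j$ resampled particles of weight $\hat N_j/N_j$ are used. Replace $\rho^{-1}$ in $u_i$ by $\hat N_d/N_d$. For $N$ independent points of total intensity $\lambda$, the factorial moment measures are $(N)_rN^{-r}\lambda^{\otimes r}$. If a configuration has $r_j$ tracks born and $r_j'$ tracks present at time $j$, the same proof gives
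$$\mathbb E\,\hat\Gamma\Big(F\prod_j\frac{J_j^{r_j}}{(J_j)_{r_j}}\frac{N_j^{r_j'}}{(N_j)_{r_j'}}\Big)=\Gamma(F)$$
for every $F\ge0$ supported where $r_j\le J_j$ and $r_j'\le N_j$ for all $j$. Our remaining results concern Poisson sample sizes.

We measure the error by
$$\mathcal E=\mathbb E\big[\log(L/\hat L)\,\big|\,\mathcal Z\big]\ge0.$$
This controls the likelihood, the posterior and online prediction. The first inequality below uses an argument familiar from variational SMC [14].

**Corollary 1** *For a fixed record, let $\mathbb E\hat\pi$ be the law of a configuration drawn from $\hat\pi$. Then*
$$\mathrm{KL}(\mathbb E\hat\pi\,\|\,\pi)\le\mathcal E,\qquad\mathbb E|\hat L/L-1|\le\sqrt{2\mathcal E}.$$
*For a record generated by the model, let $\mathsf p_j$ be the exact predictive law of $Z_j$. Let $\hat{\mathsf p}_j$ be the predictive law obtained when the posterior at horizon $j-1$ is replaced by its estimate. Then*
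$$\sum_{j=1}^k\mathbb E\,\mathrm{KL}(\mathsf p_j\,\|\,\hat{\mathsf p}_j)\le\mathbb E\,\mathcal E.$$

*Proof.* On pairs consisting of a run and a configuration, consider the measures $\mathbb P\otimes\hat\pi$ and $\mathbb P\otimes\hat\Gamma/L$. By theorem 1 both are probability measures, with configuration marginals $\mathbb E\hat\pi$ and $\pi$. Their relative entropy is $\mathcal E$. The data processing and Pinsker inequalities give the first two claims.

Let $L_j,\hat L_j,\hat\Gamma_j$ refer to horizon $j$, with $L_0=\hat L_0=1$. Taking densities relative to clutter alone, $L_j=e^{\gamma_j(\mathbf 1)}L_{j-1}\mathsf p_j(Z_j)$.

Condition on the record and on the run up to step 3 at time $j-1$. Average $\hat L_j$ over stages $2j$ and $2j-1$ using lemma 1. Then average over the independent moves in step 4 at time $j-1$, using the fact that $\mathcal L$ is affine in each moved particle's contribution. Every line is now continued according to the model, so the result is Bayes' formula applied to $\hat\Gamma_{j-1}$, namely $e^{\gamma_j(\mathbf 1)}\hat L_{j-1}\hat{\mathsf p}_j(Z_j)$.

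Jensen's inequality and summation over $j$ give
$$\sum_j\mathbb E\log\frac{\mathsf p_j(Z_j)}{\hat{\mathsf p}_j(Z_j)}\le\mathbb E\log\frac{L_k}{\hat L_k}.$$
Finally, given the earlier observations and the earlier part of the run, $Z_j$ has law $\mathsf p_j$. □

### 3.3 Error Bounds and Uniform Convergence

For $z\in Z_j$ define
$$K_0(z)=2\Big(1+A+\sum_{i<j}\sum_{z'\in Z_i}\beta(z',z)\Big).\tag{8}$$
We describe the *local crowding* of a record by any number $D\ge1$ bounding all the $K_0(z)$ and all the functions $H_j$. Let $n_0\le n$ be the $W$-mass of the tracks which contain no observation.

**Theorem 2 (Fixed Record)** *Under (A1) and (A2), if $n>0$,*
$$\frac{n_0^2}{4(\rho+1)n}\le\mathcal E\le\frac{(1+R)D^{4k}n+RA|\mathcal Z|}{(1-s)\rho}.$$
*Consider a sequence of problems with $k,A,R,s,D$ fixed, $n\ge1$, $|\mathcal Z|=O(n)$ and $\nu_j\ge\nu_*>0$. Then $\hat L/L\to1$ in probability if and only if $\rho/n\to\infty$.*

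In this setting $\hat N_j\le\alpha_j^\rho(\mathbf 1)+|Z_j|$, so the expected number of particles is of order $\rho n$. The threshold for this estimator is therefore of order $n^2$ particles.

**Theorem 3 (Uniform Convergence)** *Assume (A1) and (A2), and let the record be generated by the model. The expected number of resampled particles, summed over time, is at most $2\rho n/(1-s)^2$. There are constants $C,\epsilon>0$, depending only on $A$, $R$ and $s$, such that for all $\rho\ge1$,*
$$\mathbb E\,\mathcal E\le Cn\exp\big(-\epsilon\sqrt{\log\rho}\big).\tag{9}$$
*If (A3) also holds, then*
$$\mathbb E\,\mathcal E\le Cn\rho^{-\epsilon}.\tag{10}$$

By corollary 1, these bounds apply to the expected relative entropy of the sampled posterior and to the cumulative excess logarithmic loss in prediction. They are bounds per object, and do not assert that the whole posterior is close in total variation at fixed $\rho$. We have not optimised the exponents.

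Both theorems follow from lemmas 3–7. From now on $C$ denotes a constant depending only on $A$, $R$ and $s$.

*Proof of theorem 2.* Apply lemma 3 with $K=K_0$ and $U=D^{2k}$. No track has $B>U$, so $L_U=L$, and lemma 4 gives the upper bound. The lower bound follows from lemma 7, since $\mathcal E\ge-2\log\mathbb E(\hat L/L)^{1/2}$.

If $\rho/n\to\infty$, corollary 1 gives convergence. Otherwise, since $n_0\ge\nu_*^kn$, lemma 7 keeps $\mathbb E(\hat L/L)^{1/2}$ bounded away from one along a subsequence. The variables $(\hat L/L)^{1/2}$ have second moment one and so are uniformly integrable. They therefore cannot converge to one in probability. □

*Proof of theorem 3.* The particle count is in lemma 5. For (10), take $K=K_0$ and $U=\rho^{1/3}$ in lemma 3. Lemmas 5 and 6(i) give
$$\mathbb E\,\mathcal E\le Cn\big(\rho^{-1/3}+\rho^{-1}+\rho^{-\theta/6}\big).$$

For (9), take $K$ and $U$ as in lemma 6(ii). Then $U^2\le e^{C_1\ell_0^2}$ for some $C_1=C_1(s)$, and lemmas 3, 5 and 6(ii) give
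$$\mathbb E\,\mathcal E\le Cn\big(e^{C_1\ell_0^2}/\rho+\ell_0^3s^{\ell_0}\big).$$
Choose $\ell_0=\max\{1,\lfloor(\log\rho/(2C_1))^{1/2}\rfloor\}$. □

**Lemma 3 (Truncation)** *Let $K(z)\ge1$ depend only on the record, and set $K(\circ)=1$. Put $H_j^+=\max(1,H_j)$ and*
$$B(\tau)=\prod_{j=b}^dK(a_j)H_j^+(x_j).$$
*For $U\ge1$, let $L_U=\mathcal L(W\mathbf 1_{\{B\le U\}})$. Then*
$$\mathcal E\le\frac{(1+R)U^2M}{\rho}+\sum_j\sum_{z\in Z_j}\mathbb E\log^+\frac{c_j(z)}{K(z)}+\log\frac L{L_U},\tag{11}$$
*and*
$$\log\frac L{L_U}\le\frac nU+2\Lambda_U,\qquad\text{where }\Lambda_U=\int\sum_{\tau\in\omega}\log B(\tau)\,\mathbf 1_{\{B(\tau)>U\}}\,\pi(d\omega).\tag{12}$$

*Proof.* Summing over marks in (1) or in $Q$ produces the product of the $H_j$ along the path. Two consequences will be used. First, if $\eta$ is a stem ending at time $j$, then
$$Q\Big(\eta,\prod_{i=j}^d\frac1{H_i^+(x_i)}\Big)\le1.\tag{13}$$
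Second, $W(B^{-1}\mathbf 1_S)\le P(S)$ for every set $S$ of paths.

Let $\vartheta_j(a)=\min\{1,K(a)/c_j(a)\}$. Form $V_t^*$ by multiplying $V_t$ by $\mathbf 1_{\{B\le U\}}$, and by $\vartheta_j(a_j)$ for each mark of the track at a time $j\le t/2$. Then $\mathcal L(V_0^*)=L_U$ and $\mathcal L(V_{2k}^*)\le\hat L$.

The factors $\vartheta_j$ are known just before stage $2j$. By (P3), inserting them lowers $\log\mathcal L$ by at most $\sum_{z\in Z_j}\log^+(c_j(z)/K(z))$. What remains of each stage is an instance of lemma 1, with $v$ replaced by its truncation $v^*$.

At stage $2j$ the truncation replaces $c(\eta_ia)$ in (7) by a number no larger than the product of $K$ over the marks up to time $j$. On $\{B\le U\}$ that product is at most $U/\prod_{i>j}H_i^+(x_i)$. Hence (13) gives
$$v^*(\mathbf 1)\le(1+R)U/\rho.$$
The same bound holds at birth stages, by (6) and (13).

Next, $\int v^*(\mathbf 1)\,d\lambda$ is at most the $V_{t-1}$-mass of those sampled tracks which have $B\le U$. Since $\mathbb EV_{t-1}=W$, its expectation is at most $U\gamma_j(\mathbf 1)$ at stage $2j-1$, and at most $Um_j(\mathbf 1)$ at stage $2j$. Summing (4) over the stages and using $n\le M$ proves (11).

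For (12), property (P1) and $W(B^{-1})\le n$ give
$$\int\prod_{\tau\in\omega:\,B(\tau)>U}\frac1{UB(\tau)}\,\pi(d\omega)=\frac1L\,\mathcal L\Big(W\mathbf 1_{\{B\le U\}}+\frac{W\mathbf 1_{\{B>U\}}}{UB}\Big)\le\frac{L_U}Le^{n/U}.$$
Take logarithms and apply Jensen's inequality, noting that $\log(UB)\le2\log B$ when $B>U$. □

**Lemma 4 (Normalising Constants)** *Under (A2), for a fixed record and $z\in Z_j$,*
$$\mathbb E\log^+\frac{c_j(z)}{K_0(z)}\le\frac{RA}{(1-s)\rho}\min\{1,\mathbb E\alpha_j^\rho(g_{j,z})\}.$$

*Proof.* For $z'\in Z_i$ let $\mu_{z'}=g_{i,z'}\alpha_i^\rho/c_i(z')$. This measure has mass at most one and is carried by $\{\psi_{i,z'}>0\}$. We have
$$\alpha_i^\rho=\Big(\nu_{i-1}\alpha_{i-1}^\rho+\sum_{z'\in Z_{i-1}}\mu_{z'}\Big)\phi_i+\gamma_i+\varepsilon_i,$$
where the $\varepsilon_i$ are martingale differences and the bracket is absent for $i=1$. The particles at time $i$ are conditionally Poisson, with weights at most $R/\rho$. Therefore $\mathbb E\varepsilon_i(\xi)^2\le(R/\rho)\,\mathbb E\alpha_i^\rho(\xi^2)$.

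Set $\xi_j=g_{j,z}$ and $\xi_i=\nu_i\phi_{i+1}(\xi_{i+1})$ for $i<j$, so that $0\le\xi_i\le As^{j-i}$. Then
$$\alpha_i^\rho(\xi_i)=\alpha_{i-1}^\rho(\xi_{i-1})+\sum_{z'\in Z_{i-1}}\mu_{z'}(\phi_i\xi_i)+\gamma_i(\xi_i)+\varepsilon_i(\xi_i).\tag{14}$$
Sum over $i\le j$. The birth terms total at most $m_j(g_{j,z})\le A$, and each $\mu_{z'}$ contributes at most $\beta(z',z)$. Hence
$$c_j(z)\le K_0(z)/2+S,\qquad S=\sum_{i\le j}\varepsilon_i(\xi_i).$$

By (14), $\mathbb E\alpha_i^\rho(\xi_i)$ is non-decreasing in $i$. It follows that
$$\mathbb ES^2\le\frac R\rho\sum_{i\le j}As^{j-i}\,\mathbb E\alpha_i^\rho(\xi_i)\le\frac{RA}{(1-s)\rho}\,\mathbb E\alpha_j^\rho(g_{j,z}).$$
Finally,
$$\log^+\frac{c_j(z)}{K_0(z)}\le\frac{(S-K_0(z)/2)_+}{K_0(z)}\le\frac{S^2}{2K_0(z)^2},$$
while $\mathbb E\alpha_j^\rho(g_{j,z})\le K_0(z)/2$ and $K_0(z)\ge2$. □

**Lemma 5 (Mass)** *Assume (A2), and let the record be generated by the model. Then $\sum_j\mathbb E\hat N_j\le2n/(1-s)^2$. The expectation of the double sum in (11) is at most $Cn/\rho$ if $K=K_0$, and at most $Cn/\sqrt K$ if $K(z)$ is a constant $K\ge1$.*

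*Proof.* Put $\bar\alpha_j=\mathbb E\alpha_j^\rho(\mathbf 1)$. The clutter at time $j$ is independent of $\alpha_j^\rho$, and the expected number of object-generated observations is at most $m_j(\mathbf 1)$. Hence
$$\mathbb E\sum_{z\in Z_j}\min\{1,\alpha_j^\rho(g_{j,z})\}\le m_j(\mathbf 1)+\mathbb E\alpha_j^\rho(1-\nu_j).\tag{15}$$
This gives $\mathbb E\hat N_j\le\bar\alpha_j+m_j(\mathbf 1)$, and so
$$\bar\alpha_{j+1}\le s\big(\bar\alpha_j+m_j(\mathbf 1)\big)+\gamma_{j+1}(\mathbf 1).$$
Summation yields $\sum_j\bar\alpha_j\le n/(1-s)^2$, and the first claim follows.

Inequality (15) also holds with $\mathbb E[\alpha_j^\rho\mid\mathcal Z]$ in place of $\alpha_j^\rho$, because this measure depends only on observations before time $j$. Lemma 4 then gives the second claim.

For constant $K$, use $\log^+((1+x)/K)\le\min\{x/K,\sqrt{x/K}\}$. Clutter at time $j$ contributes at most $\bar\alpha_j/K$. Let $X_j$ be the counting measure of the true states, which is Poisson with intensity $m_j$. Then
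$$\mathbb EX_j(g_{j,z})^2=m_j(g_{j,z}^2)+m_j(g_{j,z})^2\le2A\,m_j(g_{j,z}).$$
By the Cauchy–Schwarz inequality, object-generated observations contribute at most
$$K^{-1/2}\,\mathbb E\int X_j(g_{j,z})\,\alpha_j^\rho(g_{j,z})^{1/2}\kappa_j(z)\,dz\le K^{-1/2}\big(2A\,m_j(\mathbf 1)\bar\alpha_j\big)^{1/2}.$$
Sum over $j$, using the Cauchy–Schwarz inequality once more. □

**Lemma 6 (A Typical Track)** *Assume (A2), and let the record be generated by the model.*

*(i) If (A3) holds and $K=K_0$, there is $\theta=\theta(A,s)>0$ such that $\mathbb E\Lambda_U\le CnU^{-\theta/2}$ for all $U\ge1$.*

*(ii) If $K=3s^{-2\ell_0}$ and $U=K^{2\ell_0}$ for an integer $\ell_0\ge1$, then $\mathbb E\Lambda_U\le Cn\ell_0^3s^{\ell_0}$.*

*Proof.* Since $\pi$ is the conditional law of the true configuration, $\mathbb E\Lambda_U$ is the expectation of a sum over the true tracks. These form a Poisson process of total mass $n$. By Mecke's formula we may fix a track $\tau$ of length $\ell$, add its observations to an independent record, and integrate over $\tau$ afterwards. Write $\mathbb E^\tau$ for expectation with $\tau$ fixed.

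The independent record has intensity at most $(1+A)\kappa_i$ at time $i$. The length of a track is stochastically dominated by a variable $\mathsf G$ with $\mathbb P(\mathsf G>r)=s^r$. Given a track's history up to any time at which it is present, its remaining length, counting that time, is dominated in the same way.

*(i)* For a possible observation $z'$ at time $i$, put
$$h(z')=g_{i,z'}(x_i)\mathbf 1_{\{b\le i\le d\}}+2\sum_{j>i:\,a_j\ne\circ}\beta(z',a_j),$$
where the sum is over the marks of $\tau$, and put $h(\circ)=0$. The inequalities $\log K_0\le K_0$ and $\log H_j^+\le\sum_zg_{j,z}$ give
$$\log B(\tau)\le2(1+A)\ell+\sum_{z'\in\mathcal Z}h(z').$$
Moreover $h\le h_0:=2A/(1-s)$, and by (A3),
$$\sum_i\int h(z')\kappa_i(z')\,dz'\le(1+2A)\ell.$$

The observations of $\tau$ itself contribute at most $h_0\ell$ to the sum over $\mathcal Z$. The others form a Poisson cluster process, whose clusters are clutter points and the observation sequences of other tracks. For a cluster with marks $a_i'$ ending at time $d'$, telescoping gives
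$$\exp\Big(\theta\sum_ih(a_i')\Big)-1\le\theta\sum_ih(a_i')\,e^{\theta h_0(d'-i+1)}.$$
Choose $\theta$ so small that $\mathbb Ee^{\theta h_0\mathsf G}\le2$. Apply the exponential formula, and condition each term above on the cluster's history up to time $i$. The other observations then satisfy
$$\log\mathbb E^\tau\exp\Big(\theta\sum h\Big)\le2\theta(1+A)(1+2A)\ell.$$

Thus $\mathbb E^\tau B^\theta\le e^{C_2\theta\ell}$, with $C_2$ depending only on $A$ and $s$. Decrease $\theta$ until $\mathbb Ee^{C_2\theta\mathsf G}\le2$. The integral of $\mathbb E^\tau B^\theta$ over $\tau$ is then at most $2n$. The claim follows from
$$\log B\,\mathbf 1_{\{B>U\}}\le(2/\theta)\,B^\theta U^{-\theta/2}.$$

*(ii)* We have $\mathbb E^\tau H_j^+(x_j)\le2+2A$, so $\mathbb E^\tau\log B\le\ell\log(K(2+2A))$. Tracks with $\ell>\ell_0$ therefore contribute at most
$$n\,s^{\ell_0}\Big(\ell_0+\frac1{1-s}\Big)\log\big(K(2+2A)\big).$$

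If $\ell\le\ell_0$ and $B>U$, then $H^*=\max_jH_j^+(x_j)$ exceeds $K$. Since $x^{-1}\log x$ decreases for $x\ge3$,
$$\log B\le2\ell_0\log H^*\le2\ell_0H^*\frac{\log K}K.$$
These tracks contribute at most $2n\ell_0^2(2+2A)(\log K)/K$. Both contributions are at most $Cn\ell_0^3s^{\ell_0}$. □

**Lemma 7 (Lower Bound)** *For every record, if $n>0$,*
$$\mathbb E(\hat L/L)^{1/2}\le\exp\Big(-\frac{n_0^2}{8(\rho+1)n}\Big).$$

*Proof.* The total number $J$ of birth particles is Poisson$(\rho n)$. For $0<\zeta\le1$, tilting the run by $\zeta^Je^{\rho n(1-\zeta)}$ multiplies the birth intensities by $\zeta$ and leaves the weights unchanged. The tilted run is the algorithm for the model with births $\zeta\gamma_j$. Theorem 1 for that model gives
$$\mathbb E[\hat L\zeta^J]=e^{\rho n(\zeta-1)}\int\zeta^{|\omega|}\,\Gamma(d\omega).$$

Under $\pi$, the number of tracks with no observation is Poisson$(n_0)$, so the last integral is at most $Le^{n_0(\zeta-1)}$. By the Cauchy–Schwarz inequality,
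$$\big(\mathbb E(\hat L/L)^{1/2}\big)^2\le\mathbb E[\hat L\zeta^J/L]\;\mathbb E\zeta^{-J}\le\exp\big\{(\rho n+n_0)(\zeta-1)+\rho n(\zeta^{-1}-1)\big\}.$$
At $\zeta^2=\rho n/(\rho n+n_0)$ the exponent is $-(\sqrt{\rho n+n_0}-\sqrt{\rho n})^2$, which is at most $-n_0^2/(4(\rho+1)n)$. □

## 4 Central Limit Theorem

We now fix the model and the record and let $\rho\to\infty$. Only (A1) is assumed. The limit of the estimator is the optimal posterior, and the PHD filter enters through the asymptotic variance.

### 4.1 Formulation

Let $c^\infty(\tau)$ be the product of $1+\alpha_j(g_{j,z})$ over the observations in $\tau$, computed from the exact PHD. Let $W_j$ be the measure (1) on tracks ending at time $j$, with the factor $\bar e_j$ omitted. For a bounded function $\varphi$ of tracks, define
$$\Sigma(\varphi)=\sum_{j=1}^k\bigg[\int\gamma_j(dy)\,R_j(y)\,Q(y,\varphi)^2+\int W_j(d\tau)\,c^\infty(\tau)\int q_{j+1}(x_j,dy)\,T(\tau,y,\varphi)^2\bigg].$$
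The first term comes from births, and the second from resampling and prediction. Both are finite, and the functions in them are given by the backward recursion (5).

We consider functions $F(\omega)=F_0+\sum_{\tau\in\omega}\xi(\tau)$, with $F_0$ constant and $\xi$ bounded. Their influence functions are the bounded functions
$$\varphi_F(\tau)=\int F(\omega\cup\{\tau\})\,\mathbf 1_{\{\tau\text{ shares no observation with }\omega\}}\,\Gamma(d\omega).$$

### 4.2 Asymptotic Variance

**Theorem 4 (Central Limit Theorem)** *Under (A1), for every such $F$,*
$$\sqrt\rho\,\big(\hat\Gamma(F)-\Gamma(F)\big)\xrightarrow{d}\mathcal N\big(0,\Sigma(\varphi_F)\big),$$
$$\sqrt\rho\,\big(\hat\pi(F)-\pi(F)\big)\xrightarrow{d}\mathcal N\big(0,L^{-2}\Sigma(\varphi_{F-\pi(F)})\big).$$

Take $F_0=0$, and let $\xi$ be a function of $x_k$ which vanishes on tracks ending before time $k$. Then $\pi(F)$ is the integral of that function against the exact posterior intensity, the quantity which the PHD filter is designed to approximate.

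*Proof.* Let $\Gamma_V'$ be defined as in (2), but allowing equal labels. Then $\Gamma_W'=\Gamma$. By lemma 9, we may replace $\hat\Gamma(F)$ by $\Gamma_{\hat V}'(F)$.

For $S\subseteq\mathcal Z$, let $\mathbf 1_S$ indicate that the set of observations in a track is exactly $S$. The quantity $\Gamma_V'(F)$ is a polynomial in the finitely many numbers $V(\mathbf 1_S)$ and $V(\xi\mathbf 1_S)$, multiplied by $\exp V(\mathbf 1_\emptyset)$. Its derivative at $W$ in a direction $v$ is $v(\varphi_F)$. Lemma 8 and the delta method give the first limit. The second follows by applying the first to $F-\pi(F)$, since $\hat L\to L$ in probability. □

**Lemma 8 (Single Lines)** *For bounded $\varphi$,*
$$\sqrt\rho\,\big(\hat V(\varphi)-W(\varphi)\big)\xrightarrow{d}\mathcal N(0,\Sigma(\varphi)).$$

*Proof.* We first show by induction on $j$ that, in probability and for bounded test functions, $\alpha_j^\rho\to\alpha_j$ and
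$$\sum_iw_ic(\eta_i)\sum_ag_{j,a}(Y_i)\,\delta_{\eta_ia}\to W_j.\tag{16}$$
Given the preceding time, each left-hand side is a sum over a Poisson process of total intensity $O_{\mathbb P}(\rho)$, with summands uniformly $O_{\mathbb P}(1/\rho)$. It therefore differs from its conditional mean by $o_{\mathbb P}(1)$. That mean converges to the stated limit by the induction hypothesis and the corresponding one-step recursion. In particular $c(\tau)\to c^\infty(\tau)$ uniformly, since there are finitely many sequences of marks.

By (6), (7) and (16), $\rho\int v(\varphi)^2d\lambda$ converges in probability at each stage to the corresponding term $\Sigma_t$ of $\Sigma(\varphi)$. The conditional characteristic function of $\sqrt\rho\,(V_t-V_{t-1})(\varphi)$ at $\zeta$ is
$$\exp\int\Big(e^{\mathrm i\zeta\sqrt\rho\,v(\varphi)}-1-\mathrm i\zeta\sqrt\rho\,v(\varphi)\Big)\,d\lambda.$$
Since $\sup|v(\varphi)|=O_{\mathbb P}(1/\rho)$, this converges in probability to $e^{-\zeta^2\Sigma_t/2}$. It is bounded, so it also converges in $\mathbb L_1$. Conditioning successively on the $2k$ stages, starting with the last, proves the lemma. □

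**Lemma 9 (Common Ancestors)** $\Gamma_{\hat V}'(F)-\hat\Gamma(F)=O_{\mathbb P}(1/\rho)$.

*Proof.* Let $\Theta_t$ be the $V_t^{\otimes2}$-mass of the pairs with equal labels, so that $\Theta_0=0$. By the second factorial moment formula, the conditional expectation of $\Theta_t$ given the earlier stages is
$$\Theta_{t-1}+\int v(\mathbf 1)^2\,d\lambda.$$
The integral is $O_{\mathbb P}(1/\rho)$, by the proof of lemma 8. The conditional Markov inequality and induction give $\Theta_{2k}=O_{\mathbb P}(1/\rho)$.

Every term present in $\Gamma_{\hat V}'$ but absent from $\hat\Gamma$ contains a pair with equal labels. Hence
$$\big|\Gamma_{\hat V}'(F)-\hat\Gamma(F)\big|\le\Theta_{2k}\sum_{r\ge2}\frac1{r!}\binom r2\big(|F_0|+r\|\xi\|_\infty\big)\hat V(\mathbf 1)^{r-2}.$$
The series is $O_{\mathbb P}(1)$, because $\mathbb E\hat V(\mathbf 1)=W(\mathbf 1)<\infty$. □
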